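# Dimension Aware Analysis of MAML: Tight Excess Risk of Multi-Step Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. bound the excess risk of MAML after $q$ gradient steps of size $\alpha$ on $K$ samples of a new task. For $G$-Lipschitz, $L$-smooth nonconvex losses, their bound grows like $(1+2\alpha L)^q$. We show that under the same assumptions the true growth rate is governed by $\nu=\min\{1,\sqrt{k/K}\}$, where $k$ is an effective dimension no larger than the number of adapted parameters. The excess risk is at most $(1+O(\alpha L\nu))^q\,(\Delta+O(\alpha qG^2/K))$, where $\Delta$ is the excess risk of the initialization. It also never exceeds $\Delta+\pi\alpha qG^2\nu^2$. We then prove a matching lower bound, which determines the worst-case excess risk in every dimension, up to universal constant factors in the risk and in the adaptation time. Both upper bounds extend to initializations chosen from the task's own samples, with no dependence on the number of candidate initializations.

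## 1 Introduction

Model-agnostic meta-learning (MAML) [1] learns an initialization $\theta^*$ and adapts it to a new task $T$ by gradient descent on $K$ samples. Theorem 1 of Zhou et al. [2] bounds the excess risk of the adapted parameter $\theta_T^q$. For $\alpha\le1/L$, it gives

$$
\mathrm{ER}(\theta_T^q)\le \frac{2G^2[(1+2\alpha L)^q-1]}{LK}+\frac1{2\alpha}\mathbb E_T\|\theta^*-\theta_T^*\|^2, \tag{1}
$$

where $\theta_T^*$ minimizes the expected loss of task $T$. The first term stops being small once the *adaptation time* $\tau=\alpha Lq$ is of order $\log K$. This happens even if only a single parameter is adapted.

We determine how the worst-case excess risk actually depends on the adaptation time. There are three contributions.

- **A smaller exponent and a linear cap.** Theorem 1 replaces the exponent $\Theta(\tau)$ in (1) by $O(\tau\min\{1,\sqrt{k/K}\})$, and caps the risk by a quantity linear in $q$. It needs no convexity, gradient domination or higher-order smoothness.
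- **Optimality.** Theorem 2 shows that the exponent, the cap and the time at which exponential growth begins all have the right order. That time is of order $\log K+\sqrt{K/k}$.
- **Data-dependent initializations.** Corollary 1 covers any rule that selects the initialization from the task's samples. One such rule is the cluster assignment of task similarity aware MAML (TSA-MAML) [2].

Sec. 3 states the bounds for MAML, and Sec. 4 treats multiple initializations. Appendices A, B and C prove Theorem 1, Theorem 2 and Corollary 1 respectively.

## 2 Related Work

**Stability.** Bound (1) is a stability bound in the tradition of [3, 4]. Nikolakakis et al. [5] remove the Lipschitz assumption for full-batch gradient descent, but their nonconvex bound still expands by $1+\alpha L$ per step. Richards and Rabbat [6] replace $L$ in the exponent by a weak convexity constant, which can equal $L$ in our setting. Lei [7], and recently Nguyen-Cung and Nguyen [8], bound the gap between empirical and expected gradients in terms of a stability parameter. Wang and Arora [9] study stability at the level of meta-training, for convex and weakly convex losses.

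**Uniform convergence.** Uniform bounds for gradients are given in [10, 11]. Closest to our upper bound is the localized version of Xu and Zeevi [12], who use it to obtain fast rates under curvature conditions. Our Lemma 3 is a variant of their inequality. The new step is a potential function that turns it into an excess risk bound with no curvature condition. For the linear cap we use offset processes [13], which were applied to early stopping in [14].

**Lower bounds.** Gradient descent can overfit on nonsmooth convex losses [15, 16, 17]. From those works we take the idea of recording the sample in the iterate and then steering toward one of exponentially many separated directions, which go back to Feldman [18]. The direction is selected as in the boosting attack of Blum and Hardt [19]. Our setting imposes two further constraints: the loss is smooth, and the initialization is close to a global minimizer. These constraints produce the rate $\sqrt{k/K}$.

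## 3 Theoretical Analysis of MAML

### 3.1 Problem Setting

Let $\ell_z(\theta)$ be the loss of the parameter $\theta\in\mathbb R^d$ on a labelled example $z$. A task $T\sim\mathcal T$ provides i.i.d. samples $D_T=\{z_i\}_{i=1}^K$. Write

$$\mathcal L(\theta)=\mathbb E_{z\sim T}\,\ell_z(\theta),\qquad \mathcal L_{D_T}(\theta)=\frac1K\sum_{i=1}^K\ell_{z_i}(\theta),$$

and let $\theta_T^*$ be a global minimizer of $\mathcal L$. Adaptation runs

$$\theta_T^{t+1}=\theta_T^t-\alpha\nabla\mathcal L_{D_T}(\theta_T^t),\qquad\theta_T^0=\theta^*,$$

where $\theta^*$ does not depend on $D_T$. The excess risk is $\mathrm{ER}(\theta_T^q)=\mathbb E_T\mathbb E_{D_T}[\mathcal L(\theta_T^q)-\mathcal L(\theta_T^*)]$.

**Assumption 1.** *We have $\ell_z(\theta)=\phi_z(A_z\theta)$, where $\phi_z$ is $G$-Lipschitz and $L$-smooth, and $A_z$ is a matrix with $\|A_z\|_{\rm op}\le1$. For some integer $k\ge1$, every task satisfies $\mathbb E_{z\sim T}\|A_z\|_F^2\le k$.*

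With $A_z=I$ and $k=d$, this is exactly the assumption behind (1), so no generality is lost. However, $k$ can be much smaller than $d$. Suppose only one linear layer with $N$ outputs is adapted, such as an $N$-way classification head. Then $\ell_z$ depends on $\theta$ only through its projection onto a subspace of dimension at most $N$. Taking $A_z$ to be this projection and $\phi_z=\ell_z$ gives $k=N$, whatever the feature dimension.

Throughout, we set

$$\tau=\alpha Lq,\qquad \nu=\min\{1,\sqrt{k/K}\},\qquad\rho=1+100\,\alpha L\nu .$$

### 3.2 Upper Bounds on the Excess Risk

**Theorem 1.** *Suppose Assumption 1 holds and $0<\alpha\le1/L$. Let*

$$\Delta=\mathbb E_T[\mathcal L(\theta^*)-\mathcal L(\theta_T^*)]\le\frac L2\,\mathbb E_T\|\theta^*-\theta_T^*\|^2 .$$

*Then for every $q\ge1$,*

$$\mathrm{ER}(\theta_T^q)\le\rho^q\Big(\Delta+\frac{171\,\alpha qG^2}{K}\Big), \tag{2}$$

$$\mathrm{ER}(\theta_T^q)\le\Delta+\pi\alpha qG^2\nu^2. \tag{3}$$

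*If moreover $\tau\le\frac12\log K$, then for every $k$,*

$$\mathrm{ER}(\theta_T^q)\le\Delta+\frac{41\,\alpha qG^2}{K}. \tag{4}$$

The main bound is (2). The quantity $\alpha qG^2/K$ is the order of the stability bound for *convex* smooth losses [4]. By (2), nonconvex adaptation has excess risk $O(\Delta+\alpha qG^2/K)$, with no factor of $k$, for all $\tau\le\sqrt{K/k}$. Bound (1) has a first term of this order only for $\tau=O(1)$.

Bound (3) is a logarithm-free form of the rate suggested by ordinary uniform convergence. Bound (4) follows from known gradient-stability arguments [7], and we include it to cover short times.

For example, let $G=L=\alpha=1$, $k=\sqrt K$ and $q=K^{1/4}$. The sampling term is $\exp(\Theta(K^{1/4}))$ in (1). It is of order $K^{-1/4}$ in (3), and of order $K^{-3/4}$ in (2).

### 3.3 Tightness

Fix $G,L,\alpha,q,K,k$ and $R\ge0$. Let $\mathrm{ER}_{\rm wc}$ be the supremum of the excess risk over all problems that satisfy Assumption 1 and have $\|\theta^*-\theta_T^*\|\le R$ for every task. Put $\Delta_R=\min\{LR^2,GR\}$ and

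$$
\Psi(u)=\begin{cases}
\Delta_R+\dfrac{\alpha qG^2}{K}, & u\le\log K,\\[2mm]
\min\Big\{e^{\nu u}\Big(\Delta_R+\dfrac{\alpha qG^2}{K}\Big),\ \Delta_R+\alpha qG^2\nu^2\Big\}, & u>\log K.
\end{cases}
$$

**Theorem 2.** *There are universal constants $c,C>0$ such that, for all $K\ge2$, $k\ge1$, $R\ge0$, $0<\alpha\le1/L$ and $q$ with $\tau\ge1$,*

$$c\,\Psi(c\tau)\le\mathrm{ER}_{\rm wc}\le C\,\Psi(C\tau).$$

*The lower bound is attained by a single task with $d=k$ and $A_z=I$.*

Thus, for $k\le K$, worst-case adaptation has three phases:

1. Until $\tau$ is of order $\log K+\sqrt{K/k}$, the risk is of order $\Delta_R+\alpha qG^2/K$.
2. It is then amplified by a factor $\exp(\Theta(\tau\sqrt{k/K}))$.
3. The amplification ends when the risk reaches order $\Delta_R+\alpha qG^2k/K$.

The lower bound holds even for $R=0$, when the initialization is already optimal for the task.

## 4 Extension to Task Similarity Aware MAML

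TSA-MAML learns initializations $\theta_1^*,\dots,\theta_m^*$ and assigns one of them to each task. Corollary 1 of [2] repeats the proof of (1) from the assigned initialization. That argument needs the assignment to stay fixed when a sample is replaced, which can fail if the assignment is computed from $D_T$. Our analysis does not need this.

**Corollary 1.** *Suppose Assumption 1 holds, $0<\alpha\le1/L$ and $\tau\ge1$. Let the starting point $\theta_T^0$ be any measurable function of $(T,D_T)$, and put $\bar R^2=\mathbb E_T\mathbb E_{D_T}\|\theta_T^0-\theta_T^*\|^2$. Then*

$$\mathrm{ER}(\theta_T^q)\le\min\Big\{\rho^q\Big(L\bar R^2+\frac{178\,\alpha qG^2}{K}\Big),\ \frac32L\bar R^2+3\pi\alpha qG^2\nu^2\Big\}.$$

The number $m$ does not appear. The assignment rule enters only through its mean squared distance to the task optimum, even when the same samples are used for assignment and adaptation.

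## 5 Conclusion

The worst-case excess risk of gradient-based adaptation is amplified at rate $\alpha L\min\{1,\sqrt{k/K}\}$ per step, until it reaches a cap linear in $q$. We have not optimized the constants. For $k\ge K$, the exponent in (2) has the same order as in (1), and Theorem 2 shows that this is unavoidable below the cap. Like (1), our results concern adaptation from a given initialization and do not address the error of meta-training.

## A Proofs of The Results in Sec. 3.2

### A.1 Auxiliary Lemmas

Fix a task, and suppose that Assumption 1 holds and $\alpha\le1/L$. Each $\ell_z$ is then $G$-Lipschitz and $L$-smooth. Write

$$\theta^t=\theta_T^t,\qquad E_t=\mathcal L(\theta^t)-\mathcal L(\theta_T^*)\ge0,\qquad \xi=\nabla\mathcal L_{D_T}-\nabla\mathcal L,\qquad v_t=\theta^{t+1}-\theta^t .$$

Since $\nabla\mathcal L(\theta^t)=-v_t/\alpha-\xi(\theta^t)$, smoothness of $\mathcal L$ gives

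$$E_{t+1}-E_t\le\|\xi(\theta^t)\|\,\|v_t\|-\frac{\|v_t\|^2}{2\alpha}\le\frac\alpha2\|\xi(\theta^t)\|^2. \tag{5}$$

Smoothness of $\mathcal L_{D_T}$ and the Cauchy–Schwarz inequality give

$$\mathcal L_{D_T}(\theta^q)-\mathcal L_{D_T}(\theta^0)\le-\sum_{t<q}\frac{\|v_t\|^2}{2\alpha}\le-\frac{\|\theta^q-\theta^0\|^2}{2\alpha q}. \tag{6}$$

Both inequalities hold for every sample and every starting point.

We use the Sudakov–Fernique inequality in the following form [20]. If Gaussian vectors $X,X'$ have equal means and $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX_i'$. It yields an offset version of the vector contraction inequality [21].

**Lemma 1.** *Let $\mathcal U$ be a subset of a Euclidean space and let $P$ be a continuous function on $\mathcal U$. Suppose the integrable functions $f_u$ satisfy $|f_u(z)-f_{u'}(z)|\le\|B_z(u-u')\|$ for some matrices $B_z$. Then there is a random vector $N$ with $\mathbb E\|N\|^2=2\pi\,\mathbb E\|B_z\|_F^2/K$ such that*

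$$\mathbb E\sup_{u\in\mathcal U}\Big\{\frac1K\sum_if_u(z_i)-\mathbb Ef_u(z)-P(u)\Big\}\le\mathbb E\sup_{u\in\mathcal U}\{\langle N,u\rangle-P(u)\}.$$

*Proof.* By continuity and monotone convergence, we may take $\mathcal U$ finite. Let $\epsilon_i$ be random signs, $g_i$ standard normal variables and $\mathbf g_i$ standard normal vectors, all independent. Set $N=\frac{\sqrt{2\pi}}K\sum_iB_{z_i}^\top\mathbf g_i$, which has the stated second moment. Then

$$
\begin{aligned}
\text{left side}&\overset{①}{\le}\mathbb E\sup_u\Big\{\frac2K\sum_i\epsilon_if_u(z_i)-P(u)\Big\}\\
&\overset{②}{\le}\mathbb E\sup_u\Big\{\frac{\sqrt{2\pi}}K\sum_ig_if_u(z_i)-P(u)\Big\}
\overset{③}{\le}\mathbb E\sup_u\{\langle N,u\rangle-P(u)\}.
\end{aligned}
$$

Here ① is symmetrization, with $P/2$ assigned to each of the two samples. Step ② is Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$. Step ③ is the Sudakov–Fernique inequality, applied conditionally on the sample. □

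**Lemma 2.** *Fix $\bar\theta$ and $p>0$, and let $\Gamma(\theta)=(\mathcal L-\mathcal L_{D_T})(\theta)-(\mathcal L-\mathcal L_{D_T})(\bar\theta)$. For either sign,*

$$\mathbb E\sup_\theta\Big\{\pm\Gamma(\theta)-\frac{\|\theta-\bar\theta\|^2}{2p}\Big\}\le\frac{\pi pG^2k}{K}.$$

*Proof.* Apply Lemma 1 with $f_u(z)=\mp(\ell_z(\bar\theta+u)-\ell_z(\bar\theta))$, $B_z=GA_z$ and $P(u)=\|u\|^2/(2p)$. The supremum on the right side equals $p\|N\|^2/2$. □

**Lemma 3.** *Fix $\bar\theta$ and let $\kappa=L\min\{2,8\sqrt{k/K}\}$. There is a random variable $Y\ge0$ with $\mathbb EY^2\le109\,G^2/K$ such that*

$$\|\xi(\theta)\|\le Y+\kappa\|\theta-\bar\theta\|\qquad\text{for all }\theta\in\mathbb R^d. \tag{7}$$

*Proof.* Let $\sigma=G/\sqrt K$ and $Z(r)=\sup_{\|\theta-\bar\theta\|\le r}\|\xi(\theta)\|$. For $u=(u_1,u_2)$ with $\|u_1\|,\|u_2\|\le r$, put

$$f_u(z)=\frac1r\big\langle A_zu_2,\ \nabla\phi_z(A_z(\bar\theta+u_1))-\nabla\phi_z(A_z\bar\theta)\big\rangle .$$

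By smoothness,

$$|f_u(z)-f_{u'}(z)|\le L\|A_z(u_1-u_1')\|+L\|A_z(u_2-u_2')\|.$$

So Lemma 1 applies with $P=0$ and $B_z=\sqrt2L\,\mathrm{diag}(A_z,A_z)$. Its left side is $\mathbb E\sup_{\|\theta-\bar\theta\|\le r}\|\xi(\theta)-\xi(\bar\theta)\|$. Since $\|u\|\le\sqrt2r$ and $\mathbb E\|\xi(\bar\theta)\|\le\sigma$, we obtain

$$\mathbb EZ(r)\le\sigma+4\sqrt\pi\,Lr\sqrt{k/K}.$$

Let $r_1=\sigma/(L\sqrt{k/K})$, so that $\mathbb EZ(jr_1)\le\sigma(1+7.1j)$ for $j\ge1$. Replacing one sample changes $Z(r)$ by at most $2G/K$. McDiarmid's inequality therefore gives $\Pr(Z(r)>\mathbb EZ(r)+\sigma t)\le e^{-t^2/2}$ for $t\ge0$. Hence $W=\sup_{j\ge1}(Z(jr_1)/\sigma-1-8j)_+$ satisfies

$$\Pr(W>t)\le\sum_{j\ge1}e^{-(0.9j+t)^2/2}\le e^{-t^2/2}\sum_{j\ge1}e^{-0.405j^2}\le e^{-t^2/2}.$$

It follows that $\mathbb EW^2\le2$. Set $Y=\sigma(9+W)$, so that $\mathbb EY^2\le(9+\sqrt2)^2\sigma^2\le109\sigma^2$.

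Given $\theta$, take $j=\lfloor\|\theta-\bar\theta\|/r_1\rfloor+1$. Then

$$\|\xi(\theta)\|\le\sigma(1+8j+W)\le Y+8L\sqrt{k/K}\,\|\theta-\bar\theta\|.$$

In particular, $\|\xi(\bar\theta)\|\le Y$. Since $\xi$ is $2L$-Lipschitz, the bound also holds with slope $2L$. □

The next lemma is the key step. To travel away from $\bar\theta$, the iterate must either spend excess risk or be pushed by $\xi$. The excess risk cannot become negative, so any sustained growth has to come from the slope $\kappa$ in (7).

**Lemma 4.** *Suppose (7) holds, and let $R_0=\|\theta^0-\bar\theta\|$. Then*

$$E_q\le\rho^q\Big(E_0+\frac{YR_0}{4}+\frac{\kappa R_0^2}{8}+\frac{25}{16}\alpha qY^2\Big).$$

*Proof.* Define

$$s_t=Y+\kappa\|\theta^t-\bar\theta\|,\qquad V_t=E_t+\frac{s_t^2}{8\kappa}.$$

Then

$$
\begin{aligned}
V_{t+1}-V_t&\overset{①}{\le}\frac54s_t\|v_t\|-\Big(\frac1{2\alpha}-\frac\kappa8\Big)\|v_t\|^2\\
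&\overset{②}{\le}\frac54s_t\|v_t\|-\frac{\|v_t\|^2}{4\alpha}\le\frac{25}{16}\alpha s_t^2\overset{③}{\le}\frac{25}{2}\alpha\kappa V_t .
\end{aligned}
$$

Here ① uses (5), (7) and $s_{t+1}\le s_t+\kappa\|v_t\|$. Step ② uses $\kappa\le2L\le2/\alpha$, and ③ uses $E_t\ge0$.

Let $\varrho=1+\frac{25}2\alpha\kappa$, which is at most $\rho$ because $\kappa\le8L\nu$. Since $V_q\le\varrho^qV_0$ and $s_q\ge Y$,

$$E_q\le\varrho^q\Big(V_0-\frac{Y^2}{8\kappa}\Big)+(\varrho^q-1)\frac{Y^2}{8\kappa}.$$

Expanding $V_0$ and using $\varrho^q-1\le q(\varrho-1)\varrho^q$ gives the claim. □

The last lemma uses the second-moment stability argument of [3, 7].

**Lemma 5.** *If $\theta^0$ does not depend on $D_T$ and $\alpha Lt\le\frac12\log K$, then $\mathbb E\|\xi(\theta^t)\|^2\le81G^2/K$.*

*Proof.* Consider two runs on samples that differ in one element. Their distance obeys $\delta_{j+1}\le(1+\alpha L)\delta_j+2\alpha G/K$ with $\delta_0=0$. Hence

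$$\delta_t\le\frac{2Ge^{\alpha Lt}}{LK}\le\varepsilon:=\frac{2G}{L\sqrt K}.$$

Draw independent copies $z_1',\dots,z_K'$. Let $\theta^{(i)}$ be the $t$-th iterate with $z_i$ replaced by $z_i'$, and let $\theta^{(ij)}$ be the iterate with both $z_i$ and $z_j$ replaced. The map $g_z=\nabla\ell_z-\nabla\mathcal L$ is $2L$-Lipschitz. Put $X_i=g_{z_i}(\theta^{(i)})$ and $X_{ij}=g_{z_i}(\theta^{(ij)})$.

For $i\ne j$, the vector $X_{ij}$ does not involve $z_j$. Both $X_j$ and $X_{ji}$ have mean zero over $z_j$ given all other variables. The same holds with $i$ and $j$ exchanged, so

$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-X_{ij},X_j-X_{ji}\rangle\le4L^2\varepsilon^2 .$$

Also $\mathbb E\|X_i\|^2\le G^2$ and $\|\xi(\theta^t)-\frac1K\sum_iX_i\|\le2L\varepsilon$. Therefore $(\mathbb E\|\xi(\theta^t)\|^2)^{1/2}\le G/\sqrt K+4L\varepsilon=9G/\sqrt K$. □

### A.2 Proof of Theorem 1

*Proof.* The bound on $\Delta$ follows from smoothness and $\nabla\mathcal L(\theta_T^*)=0$. It suffices to prove the other bounds for a fixed task and then average over $T$. Take $\bar\theta=\theta^0=\theta^*$.

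For (2), apply Lemmas 3 and 4 with $R_0=0$, and note that $\frac{25}{16}\cdot109\le171$.

For (3), inequality (6) gives

$$E_q-E_0\le\Gamma(\theta^q)-\frac{\|\theta^q-\bar\theta\|^2}{2\alpha q}.$$

By Lemma 2 with $p=\alpha q$, the right side has expectation at most $\pi\alpha qG^2k/K$. If $k>K$, use instead (5) and $\|\xi\|\le2G$, which give $E_q-E_0\le2\alpha qG^2$.

For (4), sum (5) over $t<q$ and apply Lemma 5. □

## B Proofs of The Results in Sec. 3.3

### B.1 Auxiliary Lemmas

Rescale parameters by $G/L$ and losses by $G^2/L$. We may then assume $G=L=1$, so that $\alpha\le1$, $\tau=\alpha q$ and $\Delta_R=\min\{R^2,R\}$. All instances start at $\theta^*=0$. The letter $C$ denotes universal constants whose values may change.

For $\beta\ge0$, define the one-sided Huber function

$$h_\beta(t)=\int_0^t\min\{u_+,\beta\}\,du .$$

Let $1\le n\le K$, and let $z=(\zeta,v)$ be uniform on $[-1,1]\times[-1,1]^n$. Bars denote averages over the $K$ samples. Define

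$$\hat s=\operatorname{sign}(\bar v)\in\{\pm1\}^n,\qquad B_s=\frac1K\sum_{i=1}^K\sin\frac{\langle s,v_i\rangle}{\sqrt n}\quad\text{for }s\in\{\pm1\}^n .$$

**Lemma 6.** *There is a universal constant $c_0\in(0,1]$ with the following property. Put*

$$b=\frac1{7\sqrt K},\qquad\lambda=c_0\sqrt{n/K},\qquad\delta=\frac{c_0}{Kn^{3/2}}.$$

*Then the event*

$$\mathcal G=\Big\{\bar\zeta\ge2b,\quad B_{\hat s}\ge2\lambda,\quad\min_j|\bar v_j|\ge\sqrt n\,\delta\Big\}$$

*has probability at least $c_0$.*

*Proof.* We have $\mathbb E\bar\zeta^2=1/(3K)$ and $\mathbb E\bar\zeta^4\le3(\mathbb E\bar\zeta^2)^2$. The Paley–Zygmund inequality gives $\Pr(|\bar\zeta|\ge1/\sqrt{12K})\ge3/16$. Hence $\Pr(\bar\zeta\ge2b)\ge3/32$, and $\mu=\mathbb E|\bar\zeta|$ satisfies

$$\frac1{19\sqrt K}\le\mu\le\frac1{\sqrt{3K}}.$$

The variables $\hat s_jv_{1j}$, $j\le n$, are i.i.d. Writing $P+\mathrm iQ=\mathbb E\exp(\mathrm i\hat s_1v_{11}/\sqrt n)$, we get

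$$\mathbb EB_{\hat s}=\operatorname{Im}(P+\mathrm iQ)^n .$$

Here $1-\frac1{2n}\le P\le1$, so $P\ge P^n\ge\frac12$.

To estimate $Q$, let $g(t)=\mathbb E[\hat s_1\mid v_{11}=t]$, so that $Q=\mathbb E[g(v_{11})\sin(v_{11}/\sqrt n)]$. Symmetry gives $tg(t)\ge0$, and exchangeability gives $\mathbb E[v_{11}g(v_{11})]=\mathbb E|\bar v_1|=\mu$. Since $\frac12\le\frac{\sin t}t\le1$ for $0<|t|\le1$,

$$\frac{\mu}{2\sqrt n}\le Q\le\frac{\mu}{\sqrt n}.$$

The angle $n\arctan(Q/P)$ therefore lies between $\sqrt n\mu/4$ and $2\sqrt n\mu$, and the latter is at most $2/\sqrt3<\pi/2$. It follows that $\mathbb EB_{\hat s}\ge\sqrt n\mu/16$.

For fixed $s$, the variable $B_s$ is an average of i.i.d. centered variables in $[-1,1]$. Hoeffding's inequality and a union bound over $s$ give $\mathbb EB_{\hat s}^2\le\mathbb E\max_sB_s^2\le Cn/K$. The Paley–Zygmund inequality, which holds for any variable with positive mean and finite variance, now gives

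$$\Pr\big(B_{\hat s}\ge c'\sqrt{n/K}\big)\ge c'$$

for a universal $c'\in(0,1]$.

Finally, $K\bar v_j$ has density at most $1/2$. So the third condition in $\mathcal G$ fails with probability at most $n\cdot c_0/n=c_0$. As $\zeta$ is independent of $v$, we obtain $\Pr(\mathcal G)\ge\frac3{32}(c'-c_0)\ge c_0$ for $c_0=c'/12$. □

**The hard instance.** Let $0\le R\le1$. Choose unit vectors $u_s\in\mathbb R^{12n}$, indexed by $s\in\{\pm1\}^n$, with $\langle u_s,u_{s'}\rangle\le1/2$ for $s\ne s'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^ne^{-3n/2}<1$.

Let $\omega(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Set

$$M=R^2+b^2,\qquad\beta=\sqrt{(\lambda R^2+b^2)/8},\qquad\varepsilon=\frac{b^2\delta^2}{8n}.$$

For $\theta=(w,a,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^{12n}$, define

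$$\chi_s(x)=\prod_{j=1}^n\omega(s_jx_j/\delta),\qquad H_s(y)=h_1\big(10\langle u_s,y\rangle-9\|y\|\big),$$

$$U(\theta)=\frac{R^2}2-h_R(w)+ba-h_\beta(\|y\|)-\varepsilon\sum_s\chi_s(x)\tanh\langle u_s,y\rangle,$$

$$F_z(\theta)=\frac{h_M(U(\theta))}{M}+\sum_s\Big(\lambda-\sin\frac{\langle s,v\rangle}{\sqrt n}\Big)H_s(y)-\zeta a-\frac{\langle v,x\rangle}{\sqrt n}.$$

The block $x$ records $\hat s$. The blocks $w$ and $a$ supply excess risk, from the initialization and from sampling noise respectively. This risk is spent on moving $y$ along $u_{\hat s}$, a direction in which the empirical loss has negative curvature of order $\lambda$.

**Lemma 7.** *Each $F_z$ is $C_0$-Lipschitz and $C_0$-smooth, for a universal $C_0\ge1$. The expected loss is*

$$F(\theta)=\frac{h_M(U(\theta))}{M}+\lambda\sum_sH_s(y)\ge0,$$

*and it vanishes at $(R,0,0,0)$.*

*Proof.* Consider a finite sum in which, at every point, at most one summand has a nonzero gradient. If each gradient is bounded by $C$ and $C'$-Lipschitz, then the gradient of the sum is bounded by $C$ and $2C'$-Lipschitz. Indeed, comparing two points involves at most two summands. We apply this observation to both sums over $s$.

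The gradient of $H_s$ vanishes outside the cone $\langle u_s,y\rangle>0.9\|y\|$. These cones are disjoint, since $\|u_s+u_{s'}\|\le\sqrt3<1.8$. For $y\ne0$ and $p=10\langle u_s,y\rangle-9\|y\|$,

$$\nabla H_s(y)=h_1'(p)\Big(10u_s-\frac{9y}{\|y\|}\Big),\qquad0\le h_1'(p)\le\min\{1,\|y\|\}.$$

This gradient is continuous at $0$, is bounded by $19$, and is $(19^2+9)$-Lipschitz. So the second term of $F_z$ is $C$-Lipschitz and $C$-smooth. The same clearly holds for the linear terms.

The gradient of $\chi_s(x)\tanh\langle u_s,y\rangle$ vanishes unless $x$ lies in the open orthant with signs $s$. It is bounded by $C\sqrt n/\delta$ and is $Cn/\delta^2$-Lipschitz. By the choice of $\varepsilon$, the gradient $\nabla U$ is $C$-Lipschitz and

$$\|\nabla U\|\le R+b+\beta+C\varepsilon\sqrt n/\delta\le C\sqrt M .$$

The first term of $F_z$ has gradient $\min\{U_+/M,1\}\nabla U$. This is bounded by $C$, because $M\le2$. Its Lipschitz constant is at most $\sup\|\nabla U\|^2/M+\mathrm{Lip}(\nabla U)\le C$.

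The formula for $F$ follows from the symmetry of $z$. Finally, $h_R(R)=R^2/2$ gives $U(R,0,0,0)=0$, so $F$ vanishes at that point. □

**Lemma 8.** *There is a universal $C_1$ with the following property. Let $K\ge2$, and run gradient descent from $0$ on $\frac1K\sum_iF_{z_i}$ with step size $\gamma\le1$. If $S=\gamma q\ge C_1(\log K+1/\lambda)$, then on the event $\mathcal G$,*

$$F(\theta^q)\ge\min\Big\{\frac{\lambda^2S}{4},\ \frac1{16}\Big(R^2+\frac{b^2S}{8}\Big)e^{\lambda S/8}\Big\}.$$

*Proof.* **Step 1: the trajectory.** Let $\psi_t=\min\{U(\theta^t)_+/M,1\}$. We claim that for all $t$,

$$w_t=0,\qquad a_t\ge b\gamma t,\qquad\hat s_jx_{t,j}\ge\delta\gamma t\ \ (j\le n),\qquad y_t=r_tu_{\hat s},$$

where $r_0=0$ and

$$r_{t+1}=r_t+\gamma(B_{\hat s}-\lambda)\min\{r_t,1\}+\gamma\psi_t\Big(\min\{r_t,\beta\}+\frac{\varepsilon\chi_{\hat s}(x_t)}{\cosh^2r_t}\Big)\ge r_t . \tag{8}$$

Assume the claim at time $t$. Then only $s=\hat s$ contributes to the gradient of either sum, and we check each block.

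- The derivative in $w$ is $-\psi_th_R'(0)=0$.
- The coordinate $a$ increases by $\gamma(\bar\zeta-\psi_tb)\ge\gamma b$.
- The quantity $\hat s_jx_j$ increases by $\gamma|\bar v_j|/\sqrt n\ge\gamma\delta$, plus $\gamma\psi_t\varepsilon\tanh(r_t)\,\hat s_j\partial_j\chi_{\hat s}(x_t)$. The latter is nonnegative because $\omega,\omega'\ge0$.
- We have $\nabla H_{\hat s}(ru_{\hat s})=\min\{r,1\}u_{\hat s}$ for $r\ge0$. So the update of $y$ is parallel to $u_{\hat s}$ and is given by (8).

This proves the claim by induction.

**Step 2: reaching $r_*=\beta/\lambda$.** Suppose $\gamma t\ge1/\lambda$ and $r_t\le r_*$. Since $\lambda\le1$, we have $\chi_{\hat s}(x_t)=1$. Using $h_\beta(r_t)\le\beta r_*$ and $\varepsilon\le b^2/8$,

$$U(\theta^t)\ge\frac{R^2}2+\frac{b^2}\lambda-\frac{\beta^2}\lambda-\varepsilon\ge\frac38R^2+\frac34b^2\ge\frac M4 .$$

Hence $\psi_t\ge1/4$.

Note that $\beta\le\min\{1,r_*\}$. While $\gamma t\ge1/\lambda$ and $r_t\le\beta$, we have $\cosh^2r_t\le3$, and (8) gives

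$$r_{t+1}+\varepsilon/3\ge(1+\gamma/4)(r_t+\varepsilon/3).$$

As $1/\varepsilon\le CK^7$, this stage lasts at most $C\log K/\gamma$ steps. Afterwards, while $\beta\le r_t\le r_*$, each step adds at least $\gamma\beta/4$. That stage lasts at most $4/(\gamma\lambda)+1$ steps. Thus there is a universal $C_2\ge3$ such that

$$r_t\ge r_*\qquad\text{whenever }\gamma t\ge C_2(\log K+1/\lambda).$$

**Step 3: overfitting.** Take $C_1=4C_2$ and $q'=\lfloor q/3\rfloor$. Then $q\ge12$, $q'\ge q/4$ and $r_{q'}\ge r_*$. By (8) and Lemma 7,

$$r_{t+1}\ge r_t+\gamma\lambda\min\{r_t,1\},\qquad F(\theta^q)\ge\lambda h_1(r_q).$$

If $r_{2q'}\ge1$, then $r_q\ge1+\lambda S/4$, and so $F(\theta^q)\ge\lambda^2S/4$.

Otherwise $1>r_{2q'}\ge r_*(1+\gamma\lambda)^{q'}\ge r_*e^{\lambda S/8}$. In this case

$$F(\theta^q)\ge\frac\lambda2r_{2q'}^2\ge\frac1{16}\Big(R^2+\frac{b^2}\lambda\Big)e^{\lambda S/4}\overset{①}{\ge}\frac1{16}\Big(R^2+\frac{b^2S}8\Big)e^{\lambda S/8},$$

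where ① uses $e^{\lambda S/8}\ge\max\{1,\lambda S/8\}$. □

### B.2 Proof of Theorem 2

*Proof.* **Upper bound.** Lipschitz continuity and smoothness give $\Delta\le\Delta_R$. Take $C=171$. If $C\tau\le\log K$, apply (4). Otherwise apply (2) and (3), with $\rho^q\le e^{100\nu\tau}$.

**Lower bound in dimension one.** Consider the deterministic loss

$$\ell(w)=-\int_0^w(\min\{u,R-u,1\})_+\,du .$$

It is $1$-Lipschitz and $1$-smooth, stationary at $0$, and minimized at $R$. Gradient descent stays at $0$, so its excess risk is at least $\Delta_R/4$.

Next consider $\ell_\zeta(a)=(h_b(a)-\zeta a)/2$, which is also $1$-Lipschitz and $1$-smooth. Its expected loss $h_b/2$ is minimized at $0$. With probability at least $3/32$ we have $\bar\zeta\ge2b$, and then $a_q\ge b\tau/2$. On that event the excess risk is at least $h_b(b\tau/2)/2\ge b^2\tau/16$, since $\tau\ge1$.

After padding with unused coordinates, these two instances give, for every $k$ and a universal $c_1>0$,

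$$\mathrm{ER}_{\rm wc}\ge c_1(\Delta_R+\tau/K). \tag{9}$$

**Lower bound in dimension $k\ge15$.** Take $n=\min\{\lfloor(k-2)/13\rfloor,K\}$. Then $13n+2\le k$ and $c_0\nu/6\le\lambda\le c_0\nu$.

First let $R\le1$, and use $\ell_z=F_z/C_0$, padded to dimension $k$. By Lemma 7, this instance is admissible with $\theta_T^*=(R,0,0,0)$. Gradient descent on it is the iteration of Lemma 8 with $\gamma=\alpha/C_0$ and $S=\tau/C_0$. The excess risk is nonnegative outside $\mathcal G$. Lemmas 6 and 8 therefore give universal constants $c_2,C_3>0$ such that

$$\mathrm{ER}_{\rm wc}\ge c_2\min\big\{\tau\nu^2,\ (\Delta_R+\tau/K)e^{c_2\nu\tau}\big\}\qquad\text{if }\tau\ge C_3(\log K+1/\nu). \tag{10}$$

For $R>1$, use the instance built for $R=1$. Since $e^{c_2\nu\tau}\ge c_2\tau\nu^2$, its risk is at least a constant times $\tau\nu^2$. So (10) holds for all $R$ after decreasing $c_2$.

**Combining the bounds.** Let $c\le\min\{c_2,1/(2C_3)\}$. If $k<15$, or $c\tau\le\log K$, or $c\tau\le1/\nu$, then $\Psi(c\tau)\le15(\Delta_R+\tau/K)$, and (9) suffices.

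In the remaining case, $\tau\ge C_3(\log K+1/\nu)$, so both (9) and (10) hold. Averaging them bounds $\mathrm{ER}_{\rm wc}$ below by a universal constant times

$$\Delta_R+\min\{\tau\nu^2,\ (\Delta_R+\tau/K)e^{c\nu\tau}\}\ge\Psi(c\tau).$$

Choosing $c$ small enough and undoing the rescaling proves the theorem. □

## C Proofs of The Results in Sec. 4

### C.1 Proof of Corollary 1

*Proof.* Fix a task and take $\bar\theta=\theta_T^*$, which does not depend on $D_T$. Let $R_0=\|\theta^0-\theta_T^*\|$, so that $E_0\le LR_0^2/2$.

For the first bound, note that Lemma 4 holds sample by sample, and so it allows $\theta^0$ to depend on $D_T$. We have

$$\frac{\kappa R_0^2}8\le\frac{LR_0^2}4,\qquad\frac{YR_0}4\le\frac{LR_0^2}4+\frac{Y^2}{16L},\qquad\frac1L\le\alpha q .$$

Hence $E_q\le\rho^q(LR_0^2+\frac{13}8\alpha qY^2)$. Taking expectations and using $\frac{13}8\cdot109\le178$ gives the first bound.

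For the second bound, combine (6) with $\|\theta^q-\theta^0\|^2\ge\frac12\|\theta^q-\bar\theta\|^2-R_0^2$ to get

$$E_q-E_0\le\Big[\Gamma(\theta^q)-\frac{\|\theta^q-\bar\theta\|^2}{4\alpha q}\Big]+\Big[-\Gamma(\theta^0)-\frac{R_0^2}{2\alpha q}\Big]+\frac{R_0^2}{\alpha q}.$$

By Lemma 2, the two brackets have expectations at most $2\pi\alpha qG^2k/K$ and $\pi\alpha qG^2k/K$. The last term is at most $LR_0^2$. This proves the second bound for $k\le K$. For $k>K$, it follows from $E_q-E_0\le2\alpha qG^2$, which is a consequence of (5). Averaging over $T$ gives the corollary. □
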